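\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}

\title{Thinning the Past: The Optimal Cache of a Dynamical Kernel Attention Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Dynamical Kernel Attention head with horizon $L$ can discard all but its last
$L\log L+O(L)$ tokens and still answer every query to a fixed accuracy. We show
that this window is not the smallest such cache, and determine the number of
keys that is needed. In dimension $d\ge8$, with $m=\min\{d,L\}$, it is
$\frac14L\log(Lm)+O(L\log\log L)$. An online policy attains this count by
thinning and reweighting old tokens, with no bound on keys, queries, or context
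length. No reweighted subset does better, even if chosen offline, provided the
robust weight has exponent at least one. In fixed dimension, the policy keeps
asymptotically a quarter of the window's keys and only $O(L\log\log L)$ values.
We also reduce the bound on the factor by which a head overcounts evidence from
its memory length $\ell$ to $1+0.805\sqrt\ell$, and determine the sharp
constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An attention head that forgets should not have to store its whole context.
Dynamical Kernel Attention (DKA), introduced by \citet{racioppo2026dka}, comes
with two guarantees of this kind. For a head with decay rate $\mu$,
Proposition~1 of that paper bounds the evidence drawn from any context, which
exceeds the exact information by a factor of at most $\ell=1/(1-e^{-2\mu})$.
Proposition~2 bounds the effect of discarding all tokens beyond a given lag. In
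terms of the horizon $L=1/\mu$, its closed form certifies a window of
$2L\log L+O(L)$ tokens at fixed accuracy, and the finer bound in its proof
certifies $L\log L+O(L)$.

A window has to be this long because old tokens can act together. Each one is
negligible after $O(L)$ steps, but about $L$ of them have comparable weight, and
they may all push the output the same way. A joint effect of this kind could be
carried by a few representatives. Existing attention coresets choose such
representatives only for bounded keys and queries, whereas the window holds for
all of them.

We construct a smaller cache that keeps the guarantee for every query and
context length, and prove that its number of keys is optimal to leading order
(Table~\ref{tab:summary}). With $d$ the real dimension of the head and
$m=\min\{d,L\}$, our results are:

\textbf{(i)} A sharp bound on the overcount of evidence. Its worst case is
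$\chi\sqrt\ell+O(1)$, with $\chi=0.8047\ldots$
(Proposition~\ref{prop:evidence}).

\textbf{(ii)} A barrier for windows. Any policy that selects tokens by position
alone needs $L\log L-O(L)$ keys and values (Proposition~\ref{prop:blind}).

\textbf{(iii)} An online policy that passes this barrier, holding
$\frac14L\log(Lm)$ keys and $\frac12L\log m$ values, up to additive terms of
order $L\log\log L$ (Theorem~\ref{thm:upper}).

\textbf{(iv)} A matching lower bound on the number of keys, uniform in the
dimension and valid for arbitrary real weights (Theorem~\ref{thm:lower}).

\begin{table}[t]
\centering
\caption{Cache size at fixed accuracy for every query, up to $O(L\log\log L)$,
with $m=\min\{d,L\}$. The last row assumes $d\ge8$ and a robust weight with
exponent $\alpha\ge1$.}
\label{tab:summary}
\small
\begin{tabular}{llcc}
\toprule
Policy & Source & Keys & Values \\
\midrule
Window, closed form & \citet{racioppo2026dka} & $2L\log L$ & $2L\log L$ \\
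Window, finer bound & \citet{racioppo2026dka} & $L\log L$ & $L\log L$ \\
Any content-blind policy & Proposition~\ref{prop:blind} & $\ge L\log L$ & $\ge L\log L$ \\
\midrule
Online thinning & Theorem~\ref{thm:upper} & $\frac14L\log(Lm)$ & $\frac12L\log m$ \\
Any reweighted subset & Theorem~\ref{thm:lower} & $\ge\frac14L\log(Lm)$ & -- \\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\paragraph{Windows from decay.}
RazorAttention derives a window from an ALiBi slope and a bound on the scores
\citep{tang2025razor}, and \citet{lin2025acp} prune the interactions that a
forget gate has made negligible. The closest work is \citet{racioppo2026dka},
whose window needs no score bound. The head, the accuracy criterion, and the
information recursions used here all come from that paper.

\paragraph{Coresets and discrepancy.}
Halving a set along a balanced signing is a standard way to build coresets.
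\citet{phillips2020kde} obtain the signs for positive definite kernels by
balancing feature vectors and taking a union bound over queries, and
\citet{karnin2019discrepancy} use greedy signs for a dimension-free bound.
BalanceKV applies halving to softmax attention, tensoring key features with
values and treating the numerator and normalizer separately
\citep{kochetkova2025balancekv}. We use all of these ideas. For softmax,
\citet{liberty2026coresets} and \citet{cohen2026coresets} give nearly optimal
coresets, and \citet{chen2026streaming} give nearly tight streaming bounds.
Those results depend on the radii of the keys and queries, and without such a
restriction softmax attention admits no compression. DKA differs in two further
ways: a token's bandwidth changes as it ages, and the output is not a convex
combination of values. The second difference sets the size of the optimal
cache. Our lower bound probes orthogonal keys with sign vectors, a device also
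used by \citet[Proposition~1.5]{cohen2026coresets}.

\paragraph{Time-decayed streams.}
\citet{zheng2017regression} compress older data more coarsely in kernel
regression, and \citet{braverman2019decay} maintain coresets for blocks of
points with similar decay weights. Our schedule follows the same principle. The
question here is the lag at which compression can begin.

\section{Method}
\label{sec:method}

The policy keeps recent tokens exactly and repeatedly halves older ones. It
treats the numerator and the normalizer of the update separately, because they
can be thinned from different lags.

\subsection{Model}
\label{sec:model}

We consider one isotropic DKA head in its rotated frame. Token $j\ge1$ has a key
$k_j\in\R^d$ and a value $v_j\in\R^d$ with $\|v_j\|\le B$. Keys and queries are
unrestricted. Write $E_t=e^{-t/L}$. At position $i$, the head answers a query
$q\in\R^d$ with
\begin{equation}
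\label{eq:update}
\Delta=\frac{Y-Sv_i}{c+S},
\qquad
Y=\sum_{j\le i}a_jE_{i-j}v_j,
\qquad
S=\sum_{j\le i}a_jE_{i-j}^2,
\end{equation}
where
\begin{equation}
\label{eq:weights}
a_j=\frac1{1-\rho E_{i-j}^2}\,
f\Big(\frac{\|k_j-E_{i-j}q\|^2}{1-\rho E_{i-j}^2}\Big),
\qquad
f(u)=\Big(1+\frac u\alpha\Big)^{-\alpha}.
\end{equation}
Here $c>0$, $0\le\rho<1$, and $0<\alpha\le\infty$, with $f(u)=e^{-u}$ at
$\alpha=\infty$.

\paragraph{Relation to the original parameters.}
Let $v_\infty$, $\eta^2$, and $\gamma^2$ be the stationary, observation, and
prior variances of \citet{racioppo2026dka}. Let $\nu$, $\kappa>1$, and $\tau$ be
the degrees of freedom, exponent, and inverse temperature of its robust weight.
Set
\[
\alpha=\tau\kappa,\qquad
\rho=\frac{v_\infty}{v_\infty+\eta^2},\qquad
c=\frac{v_\infty+\eta^2}{\gamma^2}.
\]
Multiply the rotated keys and queries by
$\sqrt{\alpha/(\nu(v_\infty+\eta^2))}$, and the numerator and denominator of the
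update by $v_\infty+\eta^2$. This gives Eqs.~\ref{eq:update}
and~\ref{eq:weights} exactly, up to a final rotation that preserves norms. In
particular, $\alpha\ge1$ whenever $\tau\ge1$. The known error bound for a window
of length $T$ is $B\theta(3+\theta)E_T$, where
\[
\theta=\frac{\gamma^2}{\eta^2(1-e^{-\mu})}=\frac1{c(1-\rho)(1-e^{-1/L})}.
\]
Its finer form is at most $B\big(\theta E_T+\theta(2+\theta)E_T^2\big)$.
Asymptotic statements about caches are for $L\to\infty$ with $c$, $\rho$, and the
accuracy $\varepsilon$ fixed, so that $\theta=\Theta(L)$. Their implied
constants never depend on $d$ or $\alpha$. Logarithms are natural.

\paragraph{Caches.}
A \emph{cache} at position $i$ assigns real weights $\omega_j^Y$ and
$\omega_j^S$ to the tokens before the query is seen. It answers with
\[
\hat\Delta=\frac{\hat Y-\hat Sv_i}{c+\hat S},
\qquad
\hat Y=\sum_{j\le i}\omega_j^Ya_jE_{i-j}v_j,
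\qquad
\hat S=\sum_{j\le i}\omega_j^Sa_jE_{i-j}^2.
\]
It holds the value of token $j$ if $\omega_j^Y\ne0$, and the key if either
weight is nonzero. It is \emph{$\varepsilon$-accurate} if
$\|\hat\Delta-\Delta\|\le\varepsilon B$ for every $q\in\R^d$. A window is the
cache with both weights one at lags below $T$ and zero elsewhere.

A \emph{policy} assigns a cache to every context, and is $\varepsilon$-accurate
if all these caches are. It is \emph{online} if each cache is computed from the
contents of the previous one and the new token. It is \emph{content-blind} if
the set of tokens whose values it holds depends only on $i$.

\subsection{Thinning}
\label{sec:thinning}

Let $n=\lceil L\rceil$ and divide the positions into consecutive blocks of $n$.
The \emph{age} of a block is the lag of its last position. The procedure
$\mathrm{Thin}(T)$ gives each new token weight one. Whenever a block reaches one
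of the ages $T,T+n,T+2n,\dots$, the procedure \emph{halves} it:
\begin{enumerate}
\item Assign signs to the surviving tokens of the block by
Lemma~\ref{lem:balance} (Appendix~\ref{app:upper}).
\item Reverse all signs if necessary, so that at most half are positive.
\item Double the weights of the positive tokens and evict the others.
\end{enumerate}
The signs balance the block for every query and every later age at once.
Between two halvings, the weights double while the decay contributes a factor of
at most $1/e$. The errors of all old blocks therefore form a geometric series,
as do their sizes.

\subsection{Evidence and Memory}
\label{sec:theory}

We first settle how far a head can overcount. For data drawn from the
stationary model, with unit robust weights, let $J_N$ be the exact information
that the last $N$ tokens carry about the current state, and $D_N$ the
information that DKA assigns to them. \citet{racioppo2026dka} proves
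$\eta^{-2}\le J_N\le D_N\le\ell/\eta^2$.

\begin{proposition}[Sharp overcount]
\label{prop:evidence}
Let $r=v_\infty/\eta^2>0$ and $\chi=\max_{x>0}\log(1+x)/\sqrt x=0.8047\ldots$.
For every $N\ge1$,
\[
D_N\le\frac1{\eta^2}\Big(1+(\ell-1)\frac{\log(1+r)}r\Big),
\qquad
\frac{D_N}{J_N}\le1+\chi\sqrt{\ell-1}.
\]
At the maximizing ratio $r=3.92\ldots$, the limit of $D_N/J_N$ as $N\to\infty$
is at least $\chi\sqrt\ell-1.6$ (Appendix~\ref{app:evidence}).
\end{proposition}

For the slowest head in the main model of that paper, $L=3162$, and the bound on
the overcount falls from about $1582$ to $33$. For memory, a finer analysis of
the window cannot give a similar gain.

\begin{proposition}[Content-blind caches]
\label{prop:blind}
For $0<\varepsilon<1$, every $\varepsilon$-accurate content-blind policy holds
at least $L\log\big((1-\varepsilon)L/(c\varepsilon)\big)-1$ values at some
position (Appendix~\ref{app:blind}).
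\end{proposition}

A smaller cache must therefore look at the tokens it evicts. Our main result is
the following pair of bounds.

\begin{theorem}[Thinned cache]
\label{thm:upper}
There is an absolute constant $C$ with the following property. For any head with
$L\ge1$ and any $\varepsilon>0$, let $\Gamma=C\sqrt m\,\log^{3/2}(2L)$ and
\[
T_Y=\Big\lceil L\log\Big(2+\frac{16\Gamma}{c\varepsilon}\Big)\Big\rceil,
\qquad
T_S=\Big\lceil\frac L2\log\Big(4+\frac{6\Gamma(1+\sqrt\theta)}{c\varepsilon}\Big)\Big\rceil.
\]
\begin{enumerate}
\item[(i)] There is an $\varepsilon$-accurate online policy with nonnegative
weights that holds at most $\max\{T_Y,T_S\}+3n$ keys and $T_Y+2n$ values. These
counts are
\[
\tfrac14L\log(Lm)+O(L\log\log L)
\qquad\text{and}\qquad
\tfrac12L\log m+O(L\log\log L).
\]
\item[(ii)] There is an online policy that holds at most $T_Y+2n$ tokens and
satisfies $\|\hat\Delta-\Delta\|\le\varepsilon(B+\|\Delta\|)$ for every context
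and query (Appendix~\ref{app:upper}).
\end{enumerate}
\end{theorem}

As with the window, these sizes are known before any input arrives. In fixed
dimension, the number of keys falls by a factor tending to four against the best
window, and to eight against the closed form. The number of values falls from
order $L\log L$ to $O(L\log\log L)$. Under the relative criterion in (ii), the
whole cache has this smaller order, while a window still needs $L\log L-O(L)$
tokens when $\varepsilon<1/2$.

\begin{theorem}[Optimality]
\label{thm:lower}
Let $d\ge8$, $\alpha\ge1$, and $\varepsilon>0$. There is a context for which
every $\varepsilon$-accurate cache holds at least
\[
\tfrac14L\log(Lm)-O(L\log\log L)
\]
keys. The same expression bounds from below the worst-case number of bits in any
deterministic summary of the context that determines $\Delta$ to within
$\varepsilon B$ for every query (Appendix~\ref{app:lower}).
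\end{theorem}

The constant $\frac14$ comes from the normalizer. Up to logarithmic factors,
halving a block at decay $E$ changes $Y$ by $B\sqrt m\,E$ and $S$ by
$\sqrt m\,E^2$. Values can thus be thinned once $E\approx m^{-1/2}$. But very old
tokens can jointly produce an update of norm about $B\sqrt L$, which multiplies
any error in $S$. Keys must be kept until $\sqrt{Lm}\,E^2\approx1$, which
happens at lag $\frac14L\log(Lm)$.

\section{Conclusion}
\label{sec:conclusion}

A DKA head needs $\frac14L\log(Lm)+O(L\log\log L)$ keys to answer every query,
and an online policy attains this count. The optimal fraction of the best window
rises from a quarter in fixed dimension to a half when $d\ge L$. The head's
worst-case overcount of evidence is of order $\sqrt\ell$.

The gain in memory is asymptotic. We have not optimized $C$ or run experiments,
and we do not claim a saving at the horizons of existing trained models.
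Theorem~\ref{thm:upper} uses the form of DKA's robust weight, whereas the window
allows arbitrary content weights; Appendix~\ref{app:blind} shows that some such
restriction is necessary. The lower bound uses queries of norm $\sqrt L$ and
counts original keys. For caches of synthetic tokens, it bounds only the number
of bits. The optimal number of values remains open.

\newpage
\appendix

\section*{Appendix Contents}

\noindent\textbf{Appendix~\ref{app:evidence}: The Overcount of Evidence.}
\textit{Proof of Proposition~\ref{prop:evidence}.}

\noindent\textbf{Appendix~\ref{app:blind}: Content-Blind Caches.}
\textit{Proof of Proposition~\ref{prop:blind}.}

\noindent\textbf{Appendix~\ref{app:upper}: Thinned Cache.}
\textit{Balancing a block at all later ages, and the proof of
Theorem~\ref{thm:upper}.}

\noindent\textbf{Appendix~\ref{app:lower}: Keys That Cannot Be Evicted.}
\textit{A context that amplifies the normalizer, and the proof of
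Theorem~\ref{thm:lower}.}

\section{The Overcount of Evidence}
\label{app:evidence}

\paragraph{Setting.}
At fixed $r$, both totals scale as $\eta^{-2}$, so we take $\eta^2=1$. Write
\[
b=e^{-2\mu}=1-\frac1\ell,\qquad
s=\frac r\ell,\qquad
\varphi(x)=\frac{bx}{1+sx},\qquad
I_t=\frac{b^t}{1+r(1-b^t)}.
\]
We use three identities from the proof of Proposition~1 of
\citet{racioppo2026dka}:
\[
D_N=\sum_{t<N}I_t,\qquad
I_{t+1}=\varphi(I_t),\qquad
J_{t+1}=1+\varphi(J_t)\quad\text{with }J_0=0.
\]

\paragraph{Proof of Proposition~\ref{prop:evidence}.}
\emph{The ratio increases with $N$.} The increments $\iota_t=J_{t+1}-J_t$ satisfy
$\iota_0=1$ and $\iota_{t+1}=\varphi(J_{t+1})-\varphi(J_t)$, so they are
positive. Since $I_t\le1\le J_{t+1}$,
\[
\frac{\iota_{t+1}}{\iota_t}=\frac b{(1+sJ_{t+1})(1+sJ_t)}
\le\frac b{1+sI_t}=\frac{I_{t+1}}{I_t}.
\]
Hence $I_t/\iota_t$ is nondecreasing. The ratio $D_N/J_N$ is the average of its
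first $N$ terms with weights $\iota_t$, so it is nondecreasing too. It suffices
to bound $D$ and $D/J$, where $D=\lim D_N$ and $J=\lim J_N$.

\emph{The assigned information.} Let $x_t=1-b^t$ and
$g=\int_0^1(1+rx)^{-1}dx=\log(1+r)/r\le1$. Then
\[
I_t=\ell\,\frac{x_{t+1}-x_t}{1+rx_t}\quad(t\ge0),
\qquad
I_t=(\ell-1)\frac{x_t-x_{t-1}}{1+rx_t}\quad(t\ge1).
\]
These are the terms of an upper and a lower Riemann sum for $g$, so
\begin{equation}
\label{eq:D}
\ell g\le D\le1+(\ell-1)g.
\end{equation}
This proves the first claim.

\emph{The exact information.} The fixed-point equation $J=1+\varphi(J)$
rearranges to $(J-1)(rJ+1)=\ell-1$. In particular,
$J-1\le\sqrt{(\ell-1)/r}$. Substituting for $\ell-1$ in Eq.~\ref{eq:D},
\[
D\le1+(J-1)g+J(J-1)\log(1+r)\le J\big(1+(J-1)\log(1+r)\big).
\]
Therefore $D/J\le1+\chi\sqrt{\ell-1}$.

\emph{Sharpness.} With $x=\sqrt{\ell/r}$, we have $J\le1+x$ and
$D\ge x^2\log(1+r)$, so $D/J\ge(x-1)\log(1+r)$. At the maximizing $r$, the right
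side is $\chi\sqrt\ell-\log(1+r)$, and $\log(1+r)<1.6$. \hfill$\square$

\section{Content-Blind Caches}
\label{app:blind}

\paragraph{Setting.}
The update is linear in the values, so we take $B=1$ here and in the remaining
appendices. We fix a unit vector $v_*$.

\paragraph{Proof of Proposition~\ref{prop:blind}.}
Suppose the policy never holds more than $M$ values. At position $i$, let $X$ be
the set of tokens $j<i$ whose values it does not hold. Give these tokens key
zero and value $v_*$. Give all other tokens value zero and a key of norm $R$,
and take $q=0$. Then $\hat Y=v_i=0$, so $\hat\Delta=0$ whatever the weights.

The true numerator is $Av_*$, where
\[
A=\sum_{j\in X}a_jE_{i-j}\ge\sum_{t=M+1}^{i-1}E_t,
\]
because $a_j\ge1$ on $X$. As $R\to\infty$, we have $S\le A+o(1)$, so accuracy
forces $A/(c+A)\le\varepsilon$. Letting $i\to\infty$ and using
$1-e^{-1/L}\le1/L$ gives $Le^{-(M+1)/L}\le c\varepsilon/(1-\varepsilon)$, which
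is the claim. \hfill$\square$

\paragraph{Scope of the bound.}
Under the relative criterion of Theorem~\ref{thm:upper}(ii), $\hat\Delta=0$
forces $\|\Delta\|\le\varepsilon/(1-\varepsilon)$. For $\varepsilon<1/2$, the
bound therefore holds with this number in place of $\varepsilon$.

If the factors $f(\cdot)$ in Eq.~\ref{eq:weights} are replaced by arbitrary
numbers in $[0,1]$, revealed with the query, the bound holds for every policy.
To see this, give all past tokens value $v_*$ and the current token value zero.
Once the cache is fixed, set the factors to one on $X$ and zero elsewhere, and
repeat the calculation.

\section{Thinned Cache}
\label{app:upper}

\paragraph{Setting.}
In this appendix, $C$ denotes absolute constants. For $u\ge0$,
$y\in[e^{-2},1]$, and $z\in[0,\frac14]$, let
\[
G_u(y,z)=\frac1{1-zy}\,f\Big(\frac u{1/y-z}\Big).
\]
Consider a block with last position $j_*$. To each of its tokens we attach
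\[
y_j=E_{j_*-j}^2,\qquad
x_j=k_j/\sqrt{y_j},\qquad
b_j=(\sqrt{y_j}\,v_j,\;y_j)\in\R^{d+1},
\]
and the function $W_j(q,z)=G_{\|q-x_j\|^2}(y_j,z)$. Since $j_*-j<L$, we have
$y_j\in[e^{-2},1]$ and $\|b_j\|\le2$. None of these quantities depends on the
current position $i$. If $E=E_{i-j_*}\le\frac12$, then Eq.~\ref{eq:weights}
reads
\begin{equation}
\label{eq:block}
a_j=W_j(Eq,\rho E^2).
\end{equation}
Token $j$ contributes $E$ times the first $d$ coordinates of $a_jb_j$ to $Y$, and
$E^2$ times the last coordinate to $S$.

We use two published results.

\emph{Gram--Schmidt walk} \citep{bansal2018gram}. For Euclidean vectors $\phi_j$
of norm at most one, a randomized polynomial-time algorithm produces signs
$\sigma_j$ such that, for every vector $\psi$,
\[
\mathbb E\exp\Big\langle\psi,\sum_j\sigma_j\phi_j\Big\rangle\le\exp(20\|\psi\|^2).
\]

\emph{Bernstein's theorem} \citep[Theorem~8.2]{trefethen2013}. Suppose $F$ is
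analytic with $|F|\le M$ inside the ellipse with foci $\pm1$ and semiaxis sum
$R>1$. Then for every $p\ge0$, some polynomial of degree at most $p$ is within
$2MR^{-p}/(R-1)$ of $F$ on $[-1,1]$.

\subsection{Balancing One Block}

\begin{lemma}
\label{lem:balance}
For any set of at most $n$ tokens with $x_j\in\R^d$, $y_j\in[e^{-2},1]$, and
$b_j\in\R^{d+1}$ of norm at most two, there are signs $\sigma_j$ such that
\[
\Big\|\sum_j\sigma_jW_j(q,z)b_j\Big\|\le\Gamma
\qquad\text{for all }q\in\R^d,\ z\in[0,\tfrac14].
\]
\end{lemma}

\paragraph{Proof.}
The bandwidth of $W_j$ depends on both $j$ and $z$. We first reduce to a small
number of fixed bandwidths, and then balance feature vectors.

\emph{Interpolation.} Let $P_1,\dots,P_p$ be the Lagrange polynomials at the
zeros $t_1,\dots,t_p$ of the Chebyshev polynomial $\mathsf T_p$. Discrete
orthogonality gives
$P_r(t)=p^{-1}\big(1+2\sum_{k=1}^{p-1}\mathsf T_k(t_r)\mathsf T_k(t)\big)$, and
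hence
\begin{equation}
\label{eq:lagrange}
\sum_rP_r(t)^2=\frac1p\Big(1+2\sum_{k=1}^{p-1}\mathsf T_k(t)^2\Big)\le2
\qquad(-1\le t\le1).
\end{equation}
Interpolation therefore has operator norm at most $\sqrt{2p}$ in the supremum
norm. We transfer the nodes and polynomials affinely to $[e^{-2},1]$, where we
call them $\bar y_r$ and $P_r$, and to $[0,\frac14]$, where we call them
$\bar z_s$ and $Q_s$.

On the closed right half-plane, $f$ is analytic and $|f|\le1$. For real
$z\in[0,\frac14]$ and complex $y$ with $|y-1|<1$, we have
$\mathrm{Re}(1/y)>\frac12$ and $|zy|<\frac12$. For real $y\in[e^{-2},1]$ and
complex $z$ with $|z|<\frac12$, we have $\mathrm{Re}(1/y-z)>0$ and
$|zy|<\frac12$. Thus, in each variable, $G_u$ is analytic and bounded by two on a
fixed open disc containing its interval, uniformly in $u$, $\alpha$, and the
other variable.

By Bernstein's theorem, interpolation in one variable has error at most
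$C\sqrt p\,\beta^p$, for an absolute $\beta<1$. Interpolation in both then has
error at most $(1+\sqrt{2p})\,C\sqrt p\,\beta^p$. For some $p\le C\log(2n)$,
this gives, for all $u$, $y$, and $z$,
\begin{equation}
\label{eq:interp}
\Big|G_u(y,z)-\sum_{r,s}P_r(y)Q_s(z)G_u(\bar y_r,\bar z_s)\Big|\le\frac1n.
\end{equation}

\emph{Features.} The function $f$ is the Laplace transform of a Gamma
distribution, or of a point mass if $\alpha=\infty$. Each kernel
$(q,x)\mapsto G_{\|q-x\|^2}(\bar y_r,\bar z_s)$ is therefore a positive mixture
of Gaussian kernels. It can be written as
$\langle\Phi_{rs}(q),\Phi_{rs}(x)\rangle$ in a Hilbert space, with
$\|\Phi_{rs}(x)\|^2\le\frac43$. For unit $w\in\R^{d+1}$, define
\[
\phi_j=\bigoplus_{r,s}P_r(y_j)\,\Phi_{rs}(x_j)\otimes b_j,
\qquad
\psi_{q,z,w}=\bigoplus_{r,s}Q_s(z)\,\Phi_{rs}(q)\otimes w.
\]
By Eq.~\ref{eq:lagrange}, both have squared norm at most $Cp$. By
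Eq.~\ref{eq:interp}, for any signs,
\begin{equation}
\label{eq:feature}
\Big|\Big\langle w,\sum_j\sigma_jW_j(q,z)b_j\Big\rangle
-\Big\langle\psi_{q,z,w},\sum_j\sigma_j\phi_j\Big\rangle\Big|\le2.
\end{equation}

\emph{Signs when $d\ge n$.} Choose the signs in turn so that $\sigma_j\phi_j$ has
nonpositive inner product with the preceding partial sum. Then
$\|\sum_j\sigma_j\phi_j\|^2\le Cpn$. Cauchy--Schwarz and Eq.~\ref{eq:feature}
bound the sum in the lemma by $Cp\sqrt n$.

\emph{Signs when $d<n$.} Call two pairs $(q,z)$ equivalent if they satisfy the
same subset of the inequalities
\[
z\ge l/n,
\qquad
y_j\|q-x_j\|^2\le f^{-1}(l/n)\,(1-zy_j),
\]
where $1\le l\le n$ and $j$ ranges over the tokens. Within a class, $z$ and each
$f\big(y_j\|q-x_j\|^2/(1-zy_j)\big)$ vary by at most $1/n$. Each $W_j$ then
varies by at most $4/n$, and the sum in the lemma by at most $8$.

There are at most $H=n^2+n$ inequalities, each affine in
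$(q,\|q\|^2,z)\in\R^{d+2}$. The cell count for hyperplane arrangements bounds
the number of classes by $\sum_{k\le d+2}\binom Hk\le(2n)^{2d+4}$. Take one
representative of each class, and a $\frac12$-net of the unit sphere of
$\R^{d+1}$ with at most $5^{d+1}$ points.

Run the Gram--Schmidt walk in the span of the $\phi_j$, after dividing them by a
common bound on their norms. Each inner product
$\langle\psi_{q,z,w},\sum_j\sigma_j\phi_j\rangle$ exceeds $t$ in absolute value
with probability at most $2\exp(-t^2/(Cp^2))$. By a union bound, with
probability at least $1-(2n)^{-10}$, all of them are at most
$Cp\sqrt{d\log(2n)}$ over the representatives and the net. Apply
Eq.~\ref{eq:feature}. Passing from the net to the sphere costs a factor of two,
and passing from representatives to all pairs adds $8$.

In both cases the bound is at most $C\sqrt{\min\{d,n\}}\log^{3/2}(2n)$. Since
$n\le2L$, this is at most $\Gamma$ for a suitable constant in its definition.
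\hfill$\square$

\subsection{Error of the Update}

\begin{lemma}
\label{lem:thin}
Suppose $E_T\le\frac12$. At every position, $\mathrm{Thin}(T)$ holds at most $n$
tokens besides those at lags below $T+n$. With its weights, for every query,
\[
\|\hat Y-Y\|\le8\Gamma E_T,
\qquad
|\hat S-S|\le3\Gamma E_T^2.
\]
\end{lemma}

\paragraph{Proof.}
Tokens in blocks that have not been halved have lag below $T+n$ and contribute
no error. For each $h\ge0$, at most one block has age in $[T+hn,T+(h+1)n)$. It
has been halved $h+1$ times, so it holds at most $n/2^{h+1}$ tokens. Summing
over $h$ gives the count.

When the survivors of a block have common weight $2^k$, a halving changes the
weight of survivor $j$ by exactly $2^k\sigma_j$. The block just described has
$E\le E_Te^{-h}$, and $\sum_{k\le h}2^k<2^{h+1}$. By Eq.~\ref{eq:block} and
Lemma~\ref{lem:balance}, its error is at most $2^{h+1}\Gamma E$ in $Y$ and
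$2^{h+1}\Gamma E^2$ in $S$. Finally, $\sum_{h\ge0}2^{h+1}e^{-h}<8$ and
$\sum_{h\ge0}2^{h+1}e^{-2h}<3$. \hfill$\square$

\begin{lemma}
\label{lem:gain}
For every context and query, $\|\Delta+v_i\|\le1+\sqrt\theta$.
\end{lemma}

\paragraph{Proof.}
Let $x=1/(1+\sqrt\theta)$. Tokens with $E_{i-j}\ge x$ contribute at most $S/x$ to
$\|Y\|$. Since $a_j\le1/(1-\rho)$, the others contribute at most
$x/\big((1-\rho)(1-e^{-1/L})\big)=c\theta x$. Hence
\[
\|\Delta+v_i\|=\frac{\|Y+cv_i\|}{c+S}
\le\frac{S/x+c(1+\theta x)}{c+S}
\le\max\{1/x,\,1+\theta x\}=1+\sqrt\theta.
\]
\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:upper}.}
We have $(c+S)(\Delta+v_i)=Y+cv_i$, and the same identity for the cache.
Subtracting,
\[
(c+\hat S)(\hat\Delta-\Delta)=\hat Y-Y-(\hat S-S)(\Delta+v_i).
\]
Nonnegative weights give $\hat S\ge0$, so
\begin{equation}
\label{eq:error}
\|\hat\Delta-\Delta\|\le\frac{\|\hat Y-Y\|+|\hat S-S|\,\|\Delta+v_i\|}c.
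\end{equation}

\emph{Part (i).} Take $\omega^Y$ from $\mathrm{Thin}(T_Y)$. Take $\omega^S$ from
a separate run of $\mathrm{Thin}(T_S)$ in which all values are replaced by zero.
This second run needs only keys, and its bound on $\hat S-S$ is unaffected.
Both thresholds satisfy $E_T\le\frac12$. Lemmas~\ref{lem:thin}
and~\ref{lem:gain} bound Eq.~\ref{eq:error} by
\[
\frac{8\Gamma E_{T_Y}}c+\frac{3\Gamma(1+\sqrt\theta)E_{T_S}^2}c
\le\frac\varepsilon2+\frac\varepsilon2.
\]
Each halving reads only the survivors of its own run, so the policy is online.
Together, the runs hold at most $2n$ keys besides those at lags below
$\max\{T_Y,T_S\}+n$, and only the first run holds values. The asymptotic counts
follow from $\theta=\Theta(L)$ and $m\le L$.

\emph{Part (ii).} Take both weight vectors from $\mathrm{Thin}(T_Y)$. Since
$E_{T_Y}\le\min\{\frac12,c\varepsilon/(16\Gamma)\}$, Eq.~\ref{eq:error} is at
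most $\varepsilon/2+(3\varepsilon/32)(1+\|\Delta\|)\le\varepsilon(1+\|\Delta\|)$.
\hfill$\square$

\paragraph{Scope of the bound.}
A single run with threshold $T=\max\{T_Y,T_S\}$ is also $\varepsilon$-accurate.
It holds at most $T+2n$ whole tokens, and changes the head only by adding
$\log\omega_j$ to each logit. The guarantee of the theorem is deterministic,
with any signs satisfying Lemma~\ref{lem:balance}. The proof of that lemma also
finds signs in a number of arithmetic operations polynomial in $n$ and $d$,
since the Gram matrix of the $\phi_j$ is a sum of $p^2$ explicit kernel
matrices. When $d<n$, this computation is randomized and fails with probability
at most $(2n)^{-10}$ per halving.

\section{Keys That Cannot Be Evicted}
\label{app:lower}

We build a context in which very old tokens produce a large numerator that is
the same for all test queries. The output then reveals the normalizer to high
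precision, and the normalizer in turn reveals which of the newer keys are
present.

\paragraph{Setting.}
In this appendix, $C$ and $c_0$ denote positive constants that depend only on
$c$, $\rho$, and $\varepsilon$ and may change from line to line. We take $L$
large in terms of these parameters. For $\alpha\ge1$ and $u>0$,
\begin{equation}
\label{eq:f}
e^{-u}\le f(u)\le\frac1u,
\qquad
e^{-2u}\le|f'(u)|\le\frac2{u^2}.
\end{equation}
Indeed, $|f'(u)|=(1+u/\alpha)^{-\alpha-1}$, and the lower bounds follow from
$1+x\le e^x$. The upper bounds follow from $(1+x)^\alpha\ge\alpha x$ and
$(1+x)^{\alpha+1}\ge\alpha(\alpha+1)x^2/2$. The case $\alpha=\infty$ is the
limit. Set
\[
\Lambda=\log L,\qquad
m'=\min\{d-7,\lfloor L\rfloor\},\qquad
\delta=\frac{\Lambda^3}{(Lm')^{1/4}},\qquad
N=\lfloor L\log(1/\delta)\rfloor.
\]
Since $m/8\le m'\le m$, we have $N=\frac14L\log(Lm)-O(L\log\log L)$ and
$N\le L\Lambda$. Also $\delta^2L\ge\Lambda^6$ and $m'\delta^4L=\Lambda^{12}$.

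\subsection{The Context}

\paragraph{Groups.}
Divide the lags $1,\dots,N$ into consecutive groups. A group $g$ that starts at
lag $t$ has width $r_g=1/E_t$ and size $m_g=\min\{m',\lfloor r_g^2\rfloor\}$.
Omit the last group if it is incomplete. We call the tokens in the groups
\emph{probes}, and write $(g,l)$ for the $l$th probe of group $g$. Their number
$N'$ is at least $N-L$.

We have $1\le r_g\le1/\delta$. The ratio $w_g=m_g/r_g^2$ thus lies between
$\min\{\frac12,m'\delta^2\}$ and $1$, so
\begin{equation}
\label{eq:mass}
w_g\,\delta^2L\ge\Lambda^6/2.
\end{equation}
For a probe $(g,l)$ at lag $t$, let $\lambda_{gl}=E_t^2/(1-\rho E_t^2)$. Because
$m_g\le L$,
\begin{equation}
\label{eq:lambda}
e^{-2}\le\lambda_{gl}\,r_g^2\le1/(1-\rho).
\end{equation}

\paragraph{Placing the groups.}
Choose unit vectors $\zeta_g\in\R^6$ that minimize the energy
$\sum_{g\ne h}m_gm_h\|\zeta_g-\zeta_h\|^{-4}$. A minimizer with finite energy
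exists by compactness and lower semicontinuity. Each $\zeta_g$ minimizes
$\zeta\mapsto\sum_{h\ne g}m_h\|\zeta-\zeta_h\|^{-4}$, so the value there is at
most the average over the sphere. The singularity $\|\zeta-\zeta_h\|^{-4}$ is
integrable on this five-dimensional sphere, so the average is at most $CN$.

Let $p_g=\sqrt{L-r_g^2}\,\zeta_g$ and $D_{gh}=\|p_g-p_h\|$. Since $r_g^2\le L/2$
for every group, $D_{gh}^2\ge(L/2)\|\zeta_g-\zeta_h\|^2$. Hence, for every $g$,
\begin{equation}
\label{eq:energy}
\sum_{h\ne g}\frac{m_h}{D_{gh}^4}\le\frac{C\Lambda}L,
\qquad
\sum_{h\ne g}\frac{m_h}{D_{gh}^2}\le C\Lambda.
\end{equation}
The second bound follows from the first by Cauchy--Schwarz and
$\sum_hm_h\le L\Lambda$.

\paragraph{Tokens.}
We work in $\R^6\oplus\R^{m'}\oplus\R\subseteq\R^d$, and write $\mathbf e_l$ for
the basis of $\R^{m'}$. Let $t_0=\lceil L\Lambda/2\rceil$, which exceeds $N$. The
context occupies the lags $0\le t<t_0+n$ and has three kinds of tokens.
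\begin{itemize}
\item The probe $(g,l)$, at lag $t$, has value zero and key $E_tx_{gl}$, where
$x_{gl}=(p_g,r_g\mathbf e_l,0)$. Its contribution to $S$ is
\[
F_{gl}(q)=\lambda_{gl}\,f\big(\lambda_{gl}\|q-x_{gl}\|^2\big).
\]
\item The \emph{background} tokens, at lags $t_0\le t<t_0+n$, have key zero and
value $v_*$. Their decays lie between $e^{-2}/\sqrt L$ and $1/\sqrt L$.
\item All other tokens, including the current one, are \emph{idle}. They have
value zero and key $(0,0,R)$, with $R$ so large that
$(t_0+n)f(R^2)\le1-\rho$.
\end{itemize}

\paragraph{Test queries.}
For each group $g$ and each $\sigma\in\{\pm1\}^{m_g}$, padded with zeros to
length $m'$, let
\[
q_{g\sigma}=\big(p_g,\;r_g\sigma/\sqrt{m_g},\;0\big).
\]
Every test query has norm $\sqrt L$ and is orthogonal to the background and idle
keys. Each of those tokens therefore has the same weight $a_j$ at all test
queries.

A background token has $e^{-1/(1-\rho)}\le a_j\le1/(1-\rho)$. The background
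thus contributes at least $c_0\sqrt L$ to the numerator along $v_*$, and at most
$C$ to $S$. The idle tokens contribute at most one to $S$. At $q_{g\sigma}$,
group $g$ contributes at most $\sum_l\lambda_{gl}\le Cw_g\le C$. By
Eq.~\ref{eq:f}, a probe of another group $h$ contributes at most $D_{gh}^{-2}$.
With Eq.~\ref{eq:energy}, we obtain at all test queries
\begin{equation}
\label{eq:output}
\Delta=\frac y{c+S}\,v_*,
\qquad
y\ge c_0\sqrt L,
\qquad
c+S\le C\Lambda,
\end{equation}
where $y$ does not depend on the test query.

\subsection{Independence of the Probes}

\begin{lemma}
\label{lem:independent}
If real numbers $b_0$ and $b_{hl}$ satisfy
$\big|b_0+\sum_{h,l}b_{hl}F_{hl}(q)\big|\le\xi$ at every test query, then
\[
\sum_{h,l}|b_{hl}|\le C\xi L^{3/2}/\Lambda^2.
\]
\end{lemma}

\paragraph{Proof.}
Choose the group $g$ that maximizes $m_g^{-1}\sum_l|b_{gl}|$, and call the
maximum $\bar b$. We use only the test queries of this group.

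\emph{The sum is affine in $\sigma$.} With $D_{gg}=0$,
\[
\|q_{g\sigma}-x_{hl}\|^2=D_{gh}^2+r_g^2+r_h^2-\frac{2r_gr_h}{\sqrt{m_g}}\,\sigma_l.
\]
Thus $F_{hl}(q_{g\sigma})$ is constant in $\sigma$ for $l>m_g$. For $l\le m_g$,
it is a constant plus $\beta_{hl}\sigma_l$, where by the mean value theorem
\[
\beta_{hl}=\frac{2\lambda_{hl}^2r_gr_h}{\sqrt{m_g}}\,|f'(u)|
\quad\text{for some}\quad
\lambda_{hl}D_{gh}^2\le u\le\lambda_{hl}\big(D_{gh}^2+(r_g+r_h)^2\big).
\]
For $h=g$, Eq.~\ref{eq:lambda} gives $u\le4/(1-\rho)$. For $h\ne g$, we use
$u\ge\lambda_{hl}D_{gh}^2$ and $r_gr_h\le\delta^{-2}$. By Eq.~\ref{eq:f},
\[
\beta_{gl}\ge\frac{c_0}{r_g^2\sqrt{m_g}},
\qquad
0\le\beta_{hl}\le\frac4{\delta^2D_{gh}^4\sqrt{m_g}}\quad(h\ne g).
\]

\emph{The group's own terms dominate.} An affine function bounded by $\xi$ on
$\{\pm1\}^{m_g}$ has linear coefficients whose absolute values sum to at most
$\xi$. Since $\sum_l|b_{hl}|\le m_h\bar b$, with equality for $h=g$,
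\[
\xi\ge\sum_{l\le m_g}\Big|\sum_{h:\,m_h\ge l}b_{hl}\beta_{hl}\Big|
\ge\frac{\bar b}{\sqrt{m_g}}
\Big(c_0w_g-\frac4{\delta^2}\sum_{h\ne g}\frac{m_h}{D_{gh}^4}\Big).
\]
By Eqs.~\ref{eq:energy} and~\ref{eq:mass}, the subtracted term is at most
$C\Lambda/(\delta^2L)\le Cw_g/\Lambda^5$, which is below $c_0w_g/2$ for large
$L$. Eq.~\ref{eq:mass} also gives
\[
\frac{w_g}{\sqrt{m_g}}=\frac{\sqrt{w_g}}{r_g}\ge\delta\sqrt{w_g}\ge\frac{\Lambda^3}{\sqrt{2L}}.
\]
Hence $\bar b\le C\xi\sqrt L/\Lambda^3$. The sum in the lemma is at most
$N\bar b\le L\Lambda\bar b$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:lower}.}
At a test query, write $o=y/(c+S)$. By Eq.~\ref{eq:output}, $o\ge4\varepsilon$
for large $L$. Any real $o'$ with $|o-o'|\le2\varepsilon$ then satisfies
$o'\ge o/2$, and so
\begin{equation}
\label{eq:reciprocal}
\Big|\frac yo-\frac y{o'}\Big|\le\frac{4\varepsilon y}{o^2}
=\frac{4\varepsilon(c+S)^2}y\le\frac{C\Lambda^2}{\sqrt L}.
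\end{equation}
With this value of $\xi$, the bound of Lemma~\ref{lem:independent} is $CL$.

\emph{Keys.} Consider any $\varepsilon$-accurate cache. Only background tokens
have nonzero values, so $\hat Y=\hat yv_*$ with the same scalar $\hat y$ at every
test query. Apply Eq.~\ref{eq:reciprocal} with $o'=\hat y/(c+\hat S)$, noting
that $o'>0$ forces $\hat y\ne0$. On the test queries,
\[
\frac yo-\frac y{o'}=(c+S)-\frac y{\hat y}(c+\hat S)
=b_0+\sum_{h,l}\Big(1-\frac y{\hat y}\,\omega_{hl}^S\Big)F_{hl}(q),
\]
where $b_0$ collects the terms that do not depend on the test query. A probe
whose key is not held has coefficient one. By Lemma~\ref{lem:independent}, there
are at most $CL$ such probes. The cache therefore holds at least $N'-CL$ keys,
as claimed.

\emph{Bits.} For each set $A$ of probes, form a context by making the probes
outside $A$ idle. Eq.~\ref{eq:output} holds for all $2^{N'}$ of these contexts,
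with the same $y$. If $A$ and $A'$ have the same summary, their outputs differ by
at most $2\varepsilon$. By Eq.~\ref{eq:reciprocal}, their normalizers then
differ by at most $C\Lambda^2/\sqrt L$ at every test query. This difference is a
constant plus a combination of the $F_{hl}$, with coefficients $\pm1$ on the
symmetric difference of $A$ and $A'$ and zero elsewhere. By
Lemma~\ref{lem:independent}, the symmetric difference has at most $CL$ elements.
One summary can thus serve at most
\[
\sum_{k\le CL}\binom{N'}k\le\Big(\frac{eN'}{CL}\Big)^{CL}=2^{O(L\log\log L)}
\]
of the contexts, so some summary has at least $N'-O(L\log\log L)$ bits.
\hfill$\square$

\end{document}
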